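# Repetition Without Waste: Recurrent Graph Neural Networks Reach the Message-Passing Limit with Optimal Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the time that recurrent Graph Neural Networks need in order to emulate graph algorithms. Rosenbluth and Grohe proved that such networks, with rational weights, sum aggregation and ReLU activation, compute every computable function that is invariant under Color Refinement. Their overhead is $O(n^{10}k^2)$ on graphs with $n$ nodes and $k$-bit features, and they asked for a tight bound. We show that, in the same architecture, an algorithm with running time $T$ can be emulated in $O(T+n^2+nk)$ recurrences, even if each node sends only one bit per recurrence. The additive term is the length of the input. It is absorbed by $O(T)$ unless the function depends only on a node's own feature and degree.

We also prove matching lower bounds. In particular, computing a complete Color Refinement invariant takes $\Theta(n^2+nk)$ recurrences. For sparse graphs, the overhead drops to the length of the adjacency lists if global aggregation is available, and to nearly that length if the diameter is polylogarithmic.

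## 1 Introduction

#### Graph Neural Networks

A message-passing Graph Neural Network (GNN) keeps a vector at every node of a graph. A layer aggregates the vectors of a node's neighbors and passes the result, together with the node's own vector, through a Multilayer Perceptron (MLP). Nodes have no identifiers. Consequently, two nodes that Color Refinement does not separate receive the same output (Morris et al. 2019; Xu et al. 2019).

#### Expressivity Notions

We study *uniform* expressivity, where one network must be correct on graphs of every size. The number of parameters is then a constant, and the resources of interest are the number of layer applications and the precision of the values.

If the model may grow with the graph, one can count parameters instead. Bhattacharyya (2026) compiles a neural network for a Weisfeiler-Leman-invariant function into a symmetric circuit with $\tilde O(n^2+nk)$ additional parameters. That circuit depends on $n$, aggregates globally, and has gates indexed by pairs of nodes.

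#### Recurrent Graph Neural Networks

A recurrent GNN (Scarselli et al. 2009) applies one layer repeatedly. Rosenbluth and Grohe (2025) characterized recurrent sum-aggregation ReLU GNNs that are given the graph size: they compute exactly the computable functions that are invariant under Color Refinement. In their proof, each node collects its color, builds a graph that exhibits this color, and runs the target algorithm on that graph. They bound the overhead by $O(n^{10}k^2)$, and they leave open a better reduction, a lower bound, and a tight bound. We know of no later improvement.

#### Message-Passing Limit

The cost of gathering Color Refinement information has also been studied in distributed computing. Butti and Dalmau (2020) perform Color Refinement in $O(n^2)$ rounds with colors of $O(\log n)$ bits. In anonymous dynamic networks of known size, the frequencies of the inputs can be computed in $O(n^3\log n+n^2k)$ rounds with one-bit messages (Blanc, Di Luna, and Viglietta 2026). With logarithmic messages and inputs, $O(n^2)$ rounds suffice (Castronuovo, Dennunzio, and Margara 2026).

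These round counts do not include local computation. A recurrent GNN pays for that as well, since a recurrence consists of a single evaluation of a fixed MLP.

#### New Results

We keep the architecture and the three-stage plan of Rosenbluth and Grohe, and we answer their question. Let $T$ be the running time of a Turing machine for an invariant function.

1. Upper bounds:
   - a. $O(T+n^2+nk)$ recurrences suffice, with one-bit messages. (Thm. 4)
   - b. This is $O(T)$, unless the function depends only on a node's feature and degree. (Cor. 5)
2. Lower bounds (Thm. 6):
   - a. Every complete invariant requires $\Omega(n^2+nk)$ recurrences, and this bound is attained.
   - b. For every time-constructible $T\ge n^2+nk$, some function computable in time $O(T)$ requires $\Omega(T)$ recurrences.
3. The bound in (1a) extends, on connected graphs, to graph embeddings and to random node initialization. (Cor. 12)
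4. For adjacency lists of length $\Lambda$ and diameter $D$, the overhead is $O((D+\log n)\Lambda)$. With global aggregation it is $O(\Lambda)$. (Thm. 13)

#### Roadmap

Section 3 describes what a node has to learn. Section 4 states the main theorem and reduces it, through one intermediate model, to the GNN architecture. Section 5 treats the variants. Proofs omitted from these sections are in the appendix.

## 2 Preliminaries

Graphs are finite, simple and undirected. For $n,k\ge1$, let $\mathcal G_{n,k}$ be the set of graphs $G$ of order $n$ in which each node $v$ has a feature $Z(G,v)\in\{0,1\}^k$. For $X\subseteq V(G)$, let $\deg_X(v):=|N_G(v)\cap X|$. We write $\lambda(x):=\lceil\log_2(x+1)\rceil$ for the number of binary digits of $x\in\mathbb N$.

A *feature transformation* $F$ assigns a bit string $F(G,v)$ to each rooted graph $(G,v)$. A *matrix encoding* of $(G,v)$ lists one record per node, in any order. A record consists of a bit telling whether the node is $v$, the node's feature, and its adjacency row, with separators. The total length is $\Theta(n(n+k))$.

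We say that $F$ is computable in time $T(n,k)$ and space $S(n,k)$ if a deterministic multitape Turing machine maps every matrix encoding of $(G,v)$, for $G\in\mathcal G_{n,k}$, to $F(G,v)$ within these bounds. Space includes the output.

An MLP is a composition of maps $x\mapsto\mathrm{ReLU}(Wx+b)$ with rational $W$ and $b$. Bit strings are represented by the numbers
$$\mathrm{rb}(b_1\dots b_L):=\sum_i b_i2^{-i},\qquad \mathrm{rq}(b_1\dots b_L):=\sum_i(2b_i+1)4^{-i}.$$
Since $\mathrm{rb}$ ignores trailing zeros, strings of varying length need an end marker. Such features can be brought to a common length by appending a $1$ and padding with zeros.

## 3 Message-Passing Information

**Definition 1.** The *colors* of a node are $\mathrm{mpc}^{(0)}_G(v):=Z(G,v)$ and
$$\mathrm{mpc}^{(t+1)}_G(v):=\big(\mathrm{mpc}^{(t)}_G(v),\{\!\{\mathrm{mpc}^{(t)}_G(w):w\in N_G(v)\}\!\}\big).$$
We write $(G,v)\equiv(H,w)$ if $|G|=|H|$ and the colors of $v$ and $w$ agree for all $t$. A feature transformation is *mp-invariant* if it is constant on each class of $\equiv$.

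Our nodes never construct their colors. They work with a smaller object.

Let $K$ be a union of connected components of $G$. A partition $V_1,\dots,V_\ell$ of $K$ is *equitable* if, for all $i,j$, the nodes of $V_i$ have the same feature $z_i$ and the same number $A_{ij}$ of neighbors in $V_j$. We write row $i$ of $A$ in unary, as $1^{A_{i1}}0\cdots1^{A_{i\ell}}0$. This takes at most $2n$ bits.

Positive integers $b_1,\dots,b_\ell$ are *admissible* if, for all $i,j$,
$$b_iA_{ij}=b_jA_{ji},\qquad b_i\le|V_i|,\tag{1}$$
$$b_i\ge A_{ji},\qquad b_i>A_{ii},\qquad b_iA_{ii}\text{ is even}.\tag{2}$$
Counting edges shows that the true sizes $|V_i|$ are admissible. A node cannot always learn them, as it cannot tell a hexagon from two triangles. Any admissible numbers will do, however.

**Lemma 2.** *Let $G\in\mathcal G_{n,k}$, and fix an equitable partition and admissible numbers as above. There is a graph $H\in\mathcal G_{n,k}$ with nodes $u_1,\dots,u_\ell$ such that $(H,u_i)\equiv(G,v)$ for all $v\in V_i$. Given $n,i,b_1,\dots,b_\ell$ in unary and the list of rows of $A$ with their features, a multitape Turing machine writes a matrix encoding of $(H,u_i)$ in $O(n(n+k))$ steps.*

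Reconstructing a graph from such data goes back to Otto (1997), and the use of circulant blocks to Kiefer, Schweitzer, and Selman (2022). We arrange the blocks so that no random access is needed.

## 4 Main Result

The following architecture is that of Rosenbluth and Grohe.

**Definition 3.** An *R-GNN* $N=(\alpha,\Phi)$ of dimension $d$ consists of a vector $\alpha\in\mathbb Q^{d-3}$ and an MLP $\Phi:\mathbb Q^{2d}\to\mathbb Q^d$. On $G\in\mathcal G_{n,k}$ its states are
$$x_v^{(0)}:=\big(n,k,\mathrm{rb}(Z(G,v)),\alpha\big),\qquad x_v^{(t+1)}:=\Phi\Big(x_v^{(t)},\sum_{w\in N_G(v)}x_w^{(t)}\Big).$$
Let $I_v$ be the first $t$ at which coordinate $d$ of $x_v^{(t)}$ equals $1$. The network *computes* $F$ if, for all $G$ and $v$, the time $I_v$ exists and coordinate $d-1$ of $x_v^{(I_v)}$ equals $\mathrm{rb}(F(G,v))$.

The *time* of $N$ on $\mathcal G_{n,k}$ is the largest $I_v$. Its *precision* is the largest bit-length of a value occurring at a node. It has *one-bit messages* if $\Phi$ reads only one coordinate of the sum, and each node always contributes $0$ or $1$ to that coordinate.

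**Theorem 4.** *Let $F$ be a feature transformation computable in time $T(n,k)$ and space $S(n,k)$. Then $F$ is mp-invariant if and only if it is computed by an R-GNN with one-bit messages, in time*
$$O\big(T(n,k)+n^2+nk\big)$$
*and with precision $O(S(n,k)+n^2+nk)$.*

For all but very simple functions, the additive term disappears.

**Corollary 5.** *The R-GNN of Theorem 4 uses time $O(T(n,k))$ on all $\mathcal G_{n,k}$, $n\ge3$, on which $F(G,v)$ is not determined by the feature and degree of $v$.*

Call $F$ *complete* if, within each $\mathcal G_{n,k}$, we have $\mathrm{rb}(F(G,v))=\mathrm{rb}(F(H,w))$ exactly when $(G,v)\equiv(H,w)$. The time lower bounds below hold for all sufficiently large $n$, uniformly in $k$.

**Theorem 6.**

- *(a) Some R-GNN computes a complete feature transformation in time $O(n^2+nk)$. Every R-GNN that computes one uses time $\Omega(n^2+nk)$.*
- *(b) For every time-constructible $T(n,k)\ge n^2+nk$, there is an mp-invariant $F$, computable in time $O(T)$, for which every R-GNN uses time $\Omega(T)$.*
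- *(c) For $k=1$ there is an mp-invariant $F$, computable in space $O(2^n)$, for which no R-GNN keeps the sum of the nodes' precisions in $o(n2^n)$.*

Part (c) explains why we measure precision per node. Rosenbluth and Grohe state the space bound $O(S)+\mathrm{poly}(n)$ for the sum over all nodes. By (c), that bound has to be read per node, because the sum needs an additional factor $n$.

### 4.1 Intermediate Reductions

**Definition 7.** A *counting machine* is a multitape Turing machine of which one copy runs at each node, all copies in lockstep. The copy at $v$ starts with $1^n$ and $Z(G,v)$ on its tapes. Its control state determines a *signal* in $\{0,1\}$. It also has a counter $y\in\{0,\dots,n\}$, initially $0$, which changes by at most one per step. A transition may depend on whether $y>0$, and on whether more than $y$ neighbors have signal $1$.

With $y=0$, a node hears whether any neighbor signals. Hence one bit can be flooded through a component in $O(n)$ steps.

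Fix a component $K$. An *operation* is one of the following tasks, started simultaneously by all nodes of $K$.

- **Local computation.** Each node computes for $O(n)$ steps. A unary clock pads this to a common duration.
- **Count.** The nodes of a set $X$ hold signal $1$ for $O(n)$ steps. Each node $v$ obtains $\deg_X(v)$ by raising its counter, and then resets the counter.
- **Query.** Each node submits a bit string, of a common length at most $2n$. Each node receives the bitwise OR of all submitted strings.

We can afford only $O(n)$ steps per operation. Flooding the bits of a query one at a time would cost $\Theta(n^2)$, and there may be no unique leader towards which to pipeline them. We therefore pipeline towards a *set* of roots, and we show that every failed attempt makes this set smaller.

**Lemma 8.** *Any $Q$ adaptively chosen queries can be answered in $O((Q+n)n)$ steps in total, with all nodes of $K$ finishing each query simultaneously.*

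It follows that $O(n+k)$ operations take $O(n(n+k))$ steps. Our procedures choose the next operation from data common to all nodes of $K$, so the nodes stay synchronized.

**Lemma 9.** *With $O(n+k)$ operations, the nodes of $K$ compute an equitable partition $V_1,\dots,V_\ell$ of $K$. Each node learns $\ell$ and the index of its class.*

The proof adapts the smaller-half principle of Hopcroft (1971), which Cardon and Crochemore (1982) applied to Color Refinement. Here a split is charged only the *logarithm* of its smaller part, and these charges sum to $O(n)$.

**Lemma 10.** *With $O(n+k)$ further operations, every node of $K$ obtains all rows of $A$, the features $z_1,\dots,z_\ell$, and admissible numbers $b_1,\dots,b_\ell$.*

### 4.2 Reduction to R-GNN

**Lemma 11.** *A counting machine that halts at every node within time $\tau$ and space $s$ can be emulated by an R-GNN with one-bit messages, in time $O(\tau+n+k)$ and with precision $O(s+n+k)$.*

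Tapes are represented by stacks in the encoding $\mathrm{rq}$, as in Siegelmann and Sontag (1995). The remaining obstacle is that the feature arrives in the encoding $\mathrm{rb}$. The translation of Rosenbluth and Grohe takes quadratic time, which would add a term $k^2$. We give one that takes linear time (Lemma 15).

*Proof of Theorem 4.* By induction, $x_v^{(t)}$ is a function of $n$ and $\mathrm{mpc}^{(t)}_G(v)$. So R-GNNs compute only mp-invariant transformations.

Conversely, let $F$ be mp-invariant and computed by the machine $M$. By Lemmas 8–10 and Lemma 2, a counting machine lets each node $v$ write a matrix encoding of some $(H,u)\equiv(G,v)$, with $H\in\mathcal G_{n,k}$. This takes $O(n(n+k))$ time and space. The node then runs $M$, without further communication, and obtains $F(H,u)=F(G,v)$. Lemma 11 turns this counting machine into the required R-GNN. ∎

## 5 Further Results

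A *graph embedding* maps graphs to bit strings. It is mp-invariant if it agrees on any two graphs that have the same multiset of colors in every round.

**Corollary 12.** *On connected input graphs, an R-GNN can do each of the following in time $O(T(n,k)+n^2+nk)$.*

- *(a) Output $F(G)$ at every node, where $F$ is an mp-invariant graph embedding computable on all graphs in time $T$.*
- *(b) Compute an isomorphism-invariant feature transformation of time complexity $T$, if $3\lambda(n)$ random bits are appended to each feature. With probability at least $1-\frac1{2n}$ all outputs are correct. Otherwise all nodes report failure.*

For sparse graphs it is natural to use a *list encoding*. Here each adjacency row is replaced by the binary numbers of the node's neighbors, in any order. With at most $m$ edges, the length is $O(\Lambda)$, where
$$\Lambda:=(n+m)\lambda(n)+nk.$$

In an R-GNN with *global aggregation*, the MLP also receives $\sum_{w\in V(G)}x_w^{(t)}$. The corresponding notion is *WL-invariance*. It is obtained by adding the multiset of the non-neighbors' colors to the recursion in Definition 1.

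**Theorem 13.** *Suppose that $F$ is computable from list encodings in time $T(n,m,k)$ on the graphs of $\mathcal G_{n,k}$ with at most $m$ edges.*

- *(a) If $F$ is WL-invariant, an R-GNN with global aggregation computes it in time $O(T+\Lambda)$.*
- *(b) If $F$ is mp-invariant, an R-GNN computes it in time $O(T+(D+\lambda(n))\Lambda)$, where $D$ is the largest diameter of a component.*

*Neither network is given $m$ or $D$.*

## 6 Concluding Remarks

A recurrent GNN has a fixed layer, no identifiers, and only a sum through which to observe its neighbors. For invariant functions that depend on more than a node's feature and degree, these restrictions cost at most a constant factor in time, compared with a Turing machine reading the adjacency matrix. No general reduction can do better.

Two questions remain. Our time lower bounds use long outputs, and we do not know the optimal bound for functions with one-bit outputs. We also do not know whether the factor $D$ in Theorem 13(b) can be removed.

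## Appendix A: Color Refinement

### Proof of Lemma 2

The graph $H$ consists of the sets $W_i:=\{i\}\times\mathbb Z_{b_i}$, whose nodes have feature $z_i$, and of $n-\sum_ib_i$ isolated nodes with feature $z_\ell$. Let $u_i:=(i,0)$.

*Edges between classes.* Let $i\ne j$. By (1) and (2), we have $A_{ij}/b_j=A_{ji}/b_i\le1$. Write this fraction as $a/g$ in lowest terms. Then $g$ divides both $b_i$ and $b_j$. Join $(i,x)$ and $(j,y)$ exactly when
$$(x+y)\bmod g<a.\tag{3}$$
This rule is symmetric, and $(i,x)$ gets $ab_j/g=A_{ij}$ neighbors in $W_j$.

*Edges within a class.* Join $(i,x)$ to $(i,x\pm c)$ for $1\le c\le\lfloor A_{ii}/2\rfloor$. If $A_{ii}$ is odd, then $b_i$ is even, and we also join $(i,x)$ to $(i,x+b_i/2)$. Since $A_{ii}<b_i$, these are $A_{ii}$ distinct nodes, all different from $(i,x)$.

The nodes of $V_i$ and of $W_i$ thus have the same feature and the same numbers of neighbors in corresponding classes. By induction on $t$, they all have the same color in round $t$.

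*Running time.* Process the classes in order. The adjacency row of $(i,0)$ has one block of length $b_j$ for each $j$. For $j\neq i$ the block is $(1^a0^{g-a})^{b_j/g}$. As $A_{ij}\le b_j$, converting these two numbers to binary, reducing the fraction and writing the block take $O(b_j)$ steps. The diagonal block takes $O(b_i)$ steps. So one simultaneous scan of row $i$ of $A$ and of the list of the $b_j$ produces the adjacency row in $O(n)$ steps.

The row of $(i,x+1)$ arises from that of $(i,x)$ by rotating the diagonal block one position to the right and each other block one position to the left. This also takes $O(n)$ steps. Hence every record, including its feature and the zeros for the isolated nodes, is written in $O(n+k)$ steps. ∎

## Appendix B: Main Result

### Proof of Lemma 8

A *round* is a fixed number of steps during which the signals are held constant. The nodes maintain a nonempty set $R\subseteq K$ of *roots*. Initially $R=K$, and $R$ is kept from one query to the next.

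By flooding from $R$ for $n$ rounds, each node learns $h(v):=\mathrm{dist}(v,R)$ in unary. Call $r\in R$ a *root of $v$* if $\mathrm{dist}(v,r)=h(v)$. Equivalently, $r$ is reached from $v$ by a path along which $h$ drops by one at each step. Every node has a root, and the only root of $r\in R$ is $r$ itself.

We use three routines on strings of length $L\le2n$.

- **Down.** Given a string at each root, every node obtains the OR of the strings of its roots.
- **Up.** Given a string at each node, every root $r$ obtains the OR over the nodes of which $r$ is a root.
- **Side.** Every node obtains the OR of its own string and its neighbors' strings.

Side takes $L$ rounds. The other two are beep waves (Ghaffari and Haeupler 2013; Czumaj and Davies 2015).

In Down, non-roots start with $0^L$. For $j=1,\dots,L$, node $v$ sets its $j$th bit if it hears a signal in round $h(v)+3j-1$, and it signals that bit in round $h(v)+3j$. It is silent otherwise. A neighbor $w$ can signal in round $h(v)+3j-1$ only if $h(w)\equiv h(v)-1\pmod3$. Since $|h(w)-h(v)|\le1$, this means that $h(w)=h(v)-1$ and that $w$ is sending its $j$th bit. Correctness follows by induction on $h(v)$.

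Up is the same procedure with $n-h$ in place of $h$, each node starting with its own string. In both routines, a node waits for a time given in unary and then scans its string once. Both therefore take $O(n)$ steps, padded to a common duration.

Call two roots *linked* if they are roots of equal or adjacent nodes. This relation is reflexive and symmetric. Its graph on $R$ is connected, because $K$ is connected.

An *attempt* to answer a query proceeds as follows.

1. Compute $h$, and apply Up to the submitted strings. Let $u(r)$ be the result at root $r$. The desired answer is the OR of all the $u(r)$.
2. Apply Down, Side and Up, in this order, to $u$. Do the same for the bitwise complement of $u$. Each root $r$ obtains the OR of the $u(r')$, and the OR of their complements, over all $r'$ linked to $r$. Call a position *contested* at $r$ if both results have a $1$ there. This holds exactly if some linked root differs from $r$ in that position.
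3. Flood one bit that tells whether any root has a contested position. If none has, all $u(r)$ are equal by connectivity, and Down delivers the answer. Otherwise the attempt fails. Every root $r$ for which $u(r)$ has a $0$ in its first contested position then leaves $R$, and a new attempt begins.

Consider a failed attempt. If $j$ is the first contested position at $r$, then some linked root agrees with $r$ before $j$ and differs from it at $j$. Hence a root with the lexicographically largest string does not leave.

On the other hand, the strings are not all equal. By connectivity, some root with the smallest string is linked to a root with a different string. It therefore has a contested position, and by minimality it has a $0$ in the first one. This root leaves.

So each failure replaces $R$ by a nonempty proper subset. There are at most $n-1$ failures over all queries, and every attempt takes $O(n)$ steps. ∎

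Queries give two further primitives. The *maximum* of numbers $c_v\le n$ is found by submitting the strings $1^{c_v}0^{n-c_v}$. A set of nodes *broadcasts* a string common to its members by submitting it while all other nodes submit zeros. Note also that arithmetic on $O(\lambda(n))$-bit numbers, and conversion of numbers up to $n$ between unary and binary, take $O(n)$ steps.

### Proof of Lemma 9

We maintain a partition of $K$, initially $\{K\}$, and a stack of subsets of $K$ called *tests*. Each node stores only its own membership bit for each test. The initial tests are given by the $k$ bits of the feature and the $\lambda(n)$ bits of the degree.

While the stack is nonempty, pop a test $P$. Let $\ell$ be the current number of classes. A node of class $i$ submits a string of length $2\ell$ with a single $1$. This $1$ is in position $2i$ if the node lies in $P$, and in position $2i-1$ otherwise. The answer shows which classes meet both $P$ and its complement. For each such class $X$, do the following.

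1. Split $X$ into $X_0:=X\setminus P$, which keeps its index, and $X_1:=X\cap P$, which gets the next unused index.
2. With two counts and two queries, compute $\mu_e:=\max_{v\in K}\deg_{X_e}(v)$ for $e=0,1$.
3. Choose $e$ with the smaller $\mu_e$, taking $e=0$ in a tie. Each node $v$ pushes $\deg_{X_e}(v)$, written with exactly $\lambda(\mu_e)$ binary digits. This creates $\lambda(\mu_e)$ new tests.

*Correctness.* Once a test has been handled, it is a union of classes, and it remains one. So at the end, the feature and $\deg_K$ are constant on each class. The same holds for the function $\deg_{X_e}$ chosen at any split. Moreover, $\deg_{X_{1-e}}=\deg_X-\deg_{X_e}$. By induction along the splits, $\deg_X$ is constant on each final class for every set $X$ that was ever a class. The final partition is therefore equitable.

*Cost.* Each test and each split needs $O(1)$ operations, and there are at most $n-1$ splits. Since $\mu_e\le|X_e|$ for both $e$, a split creates at most $\lambda(\min(|X_0|,|X_1|))$ tests.

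The sets that were ever classes form a binary tree. Those of size at least $2^j$ form a subtree, whose leaves are disjoint and hence number at most $n/2^j$. A split with both parts of size at least $2^j$ is a branching node of this subtree, so there are at most $n/2^j$ such splits. As $\lambda(x)$ is the number of $j\ge0$ with $2^j\le x$, we get
$$\sum_{\text{splits}}\lambda\big(\min(|X_0|,|X_1|)\big)\le\sum_{j\ge0}\frac n{2^j}=2n.$$
Thus there are at most $k+\lambda(n)+2n$ tests. ∎

### Proof of Lemma 10

*Own row.* For $j=1,\dots,\ell$, perform a count for $V_j$ and take the maximum of the results. Each node of $V_i$ thereby learns row $i$ of $A$, and it stores $\max_v\deg_{V_i}(v)=\max_jA_{ji}$.

*Ratios.* Let $\beta_i:=|V_i|/|V_1|$, in lowest terms. We propagate these ratios by double counting edges, as is also done by Rosenbluth and Grohe and by Castronuovo, Dennunzio, and Margara. Each node stores only the ratio of its own class. Initially, class $1$ knows $\beta_1=1$.

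In each of $\ell$ stages, one query finds the least $i$ such that class $i$ knows $\beta_i$ and has not yet been processed. Such a class exists because $K$ is connected. It broadcasts $\beta_i$ and row $i$. Every node in a class $j$ with $A_{ij}>0$ then computes
$$\beta_j=\beta_iA_{ij}/A_{ji}.$$
All nodes also maintain the least common multiple $q$ of the denominators broadcast so far. Each denominator divides $|V_1|$, so $q$ divides $|V_1|$. In particular, all numbers have $O(\lambda(n))$ bits.

At the end, $p_i:=q\beta_i$ is a positive integer, and $|V_i|=\gamma p_i$ for the integer $\gamma:=|V_1|/q\le n$.

*Admissible numbers.* For $s=1,2,\dots$, each node of $V_i$ checks (2) for $b_i=sp_i$, using its stored values. One query determines whether all checks succeed. They succeed for $s=\gamma$, so the first successful $s$ is at most $\gamma$. The resulting numbers therefore also satisfy (1).

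*Distribution.* The classes now broadcast, in order, their numbers $b_i$, their rows and their features. Each node appends these to its tapes. A feature is sent in $\lceil k/n\rceil$ pieces, so this takes $O(\ell(1+k/n))=O(n+k)$ operations. The earlier parts take $O(n)$ operations. ∎

### Programming MLPs

A *register program* has finitely many instructions, finitely many registers, and a counter $y$. An *expression* is built by rational affine maps and ReLU from $n$, $k$, $y$, the registers, and the neighbor sums of the registers. In particular, $\min$, $|\cdot|$ and
$$\sigma(z):=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$$
are available.

Instruction $q$ simultaneously assigns an expression $U_{q,i}$ to each register $i$, adds a constant $\delta_q\in\{-1,0,1\}$ to $y$, and jumps to $q^0$ or $q^1$ according to the value of an expression $\theta_q$. We require that, in every run, the executed instruction yields register values in $[0,1]$, keeps $y\ge0$, and has $\theta_q\in\{0,1\}$.

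Initially, one register holds $\mathrm{rb}(Z(G,v))$, and the other registers and the counter are $0$. Two registers serve as the output and the finishing flag.

**Lemma 14.** *Every register program is executed by an R-GNN at one instruction per recurrence.*

*Proof.* The state consists of $n$, $k$, $y$, the registers $r_i$, and a one-hot vector $(e_q)$ indicating the current instruction. Define
$$\mathrm{gate}(e,z):=\mathrm{ReLU}(\sigma(z)+e-1).$$
This is $0$ if $e=0$, for any $z$. It is $z$ if $e=1$ and $z\in[0,1]$. The update is therefore
$$r_i'=\sum_q\mathrm{gate}(e_q,U_{q,i}),\qquad y'=y+\sum_q\delta_qe_q,$$
$$e_p'=\sum_{q:\,q^1=p}\mathrm{gate}(e_q,\theta_q)+\sum_{q:\,q^0=p}\mathrm{gate}(e_q,1-\theta_q).$$
These are fixed expressions. An MLP evaluates them, carrying intermediate values through its layers as $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$. All new values are nonnegative, so the last ReLU does not change them. ∎

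A register holds a stack $w\in\{0,1\}^*$ as $z=\mathrm{rq}(w)$. The stack is nonempty exactly if $\sigma(4z)=1$, and its top bit is then $b=\sigma(4z-2)$. Popping is $z:=4z-2b-1$, and pushing $b$ is $z:=(z+2b+1)/4$.

**Lemma 15.** *Given $z=\mathrm{rb}(b_1\dots b_L)$ in a register and $1^L$ on a stack, a register program can put $b_1\dots b_L$ on a stack. The number of instructions executed is $O(L)$ and depends only on $L$.*

*Proof.* We extract bits with the tent map, as Vardi, Yehudai, and Shamir (2022) do. They amplify each bit by an exponentially large weight, which a fixed network does not have. We instead collect all bits at a small scale and amplify them together.

1. Set $w:=1$ and halve it $L$ times. Set $x:=z+w/2$ and $a:=0$.
2. Repeat the following three assignments $L$ times:
$$w:=w/4;\qquad a:=a+w+2\min\big(w,\mathrm{ReLU}(2x-1)\big);\qquad x:=1-|2x-1|.$$
3. Double $a$, $L$ times.

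Let $b_0:=0$ and $g_i:=b_i\oplus b_{i-1}$. At the start of repetition $i$, the binary expansion of $x$ is
$$0.(b_i\oplus b_{i-1})(b_{i+1}\oplus b_{i-1})\cdots(b_L\oplus b_{i-1})\,1.$$
This holds for $i=1$. It is preserved because the update of $x$ deletes the first digit and, if that digit was $1$, complements all remaining digits except the final $1$.

Hence $|2x-1|\ge2^{-L}\ge w$, and $2x-1$ is positive exactly if $g_i=1$. So repetition $i$ adds $(1+2g_i)2^{-L}4^{-i}$ to $a$. After step 3 we have $a=\mathrm{rq}(g_1\dots g_L)$, and all registers have stayed in $[0,1]$.

Now pop the $g_i$, push $b_i=b_{i-1}\oplus g_i$ onto another stack, and reverse that stack. Idle instructions make all branches equally long. ∎

### Proof of Lemma 11

By Lemma 14, it suffices to give a register program.

The program raises $y$ while $\sigma(n-y)=1$, pushing a $1$ each time, and then lowers $y$ to $0$. This produces $1^n$. It produces $1^k$ in the same way, and it reads the feature by Lemma 15. This phase takes $O(n+k)$ instructions, the same number at all nodes.

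Each tape is represented by two stacks, with symbols coded by blocks of bits. One register holds the signal. Let $c$ be its neighbor sum, which is the only sum that the program reads. The two counter tests are $\sigma(y)$ and $\sigma(c-y)$. They are Boolean because $c$ and $y$ are integers.

A machine step thus takes $O(1)$ instructions. We pad all steps to the same length and update the signal in the last instruction of a step. This keeps the nodes in lockstep.

When the machine halts, the program goes through its output from the last bit to the first. For each bit $b$ it applies $o:=(o+b)/2$ to the output register. It then sets the flag to $1$ and idles.

All weights are dyadic, and all registers are multiples of $2^{-O(s+n+k)}$. The same is then true of all neuron values, whose magnitudes are polynomial in $n+k$. This gives the precision bound. ∎

### Proof of Corollary 5

Suppose $T(n,k)<(n-2)(n+k)$. Then the machine never reaches the last two records of its input. Any two non-root nodes can be listed last. So $F(G,v)$ does not change if we toggle an edge between non-root nodes or alter the feature of a non-root node.

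Up to isomorphism, such changes connect any two rooted graphs in $\mathcal G_{n,k}$ whose roots have the same feature and degree. This contradicts the assumption on $F$. Hence $T(n,k)\ge(n-2)(n+k)\ge n(n+k)/3$. ∎

### Proof of Theorem 6

Fix an R-GNN whose MLP has depth $h$. Let $Q\ge2$ be a common denominator of its weights, its biases and the entries of $\alpha$, and put $C:=Q^h$. Each layer multiplies the common denominator of the values by at most $Q$, while sums and ReLU preserve it. Therefore
$$\text{every output produced by time }t\text{ is an integer multiple of }2^{-k}C^{-(t+1)}.\tag{4}$$

**(a)** For the upper bound, use the counting machine from the proof of Theorem 4. Let it output the encoding of $(H,u)$, written in binary and followed by a $1$. Equivalent rooted graphs get equal outputs, since an R-GNN computes them. Equal outputs imply equivalence, since $(H,u)\equiv(G,v)$.

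For the lower bound, we count the classes of $\equiv$ in two ways.

First, consider paths on $n$ nodes, rooted at an end. The colors of a node and of its predecessor determine the colors of its successor. So the colors of the root determine all features in order. This gives $2^{nk}$ classes.

Second, let $s:=\lfloor n/3\rfloor$. Take a path $p_1,\dots,p_{2s}$ with features $1^k$, rooted at $p_1$. Add $s$ nodes whose neighborhoods are distinct nonempty subsets of $\{p_1,\dots,p_s\}$, and fill up with isolated nodes. All nodes outside the path have feature $0^k$.

By message passing, each path node can find its distance along the path to the nearer end. For $p_j$ with $j\le s$, this distance is $j-1$. Each added node can then find its subset, and the root can collect the family of these subsets. Hence different families give inequivalent rooted graphs. For some constant $c>0$ and all large $n$, this gives
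$$\binom{2^s-1}{s}\ge\Big(\frac{2^s-1}{s}\Big)^s\ge2^{cn^2}$$
classes.

Outputs lie in $[0,1)$, so by (4) at most $2^kC^{t+1}$ different outputs occur by time $t$. For a complete transformation we obtain
$$k+(t+1)\log_2C\ \ge\ \max(nk,cn^2)\ \ge\ (nk+cn^2)/2.$$
Thus $t=\Omega(n^2+nk)$.

**(b)** Let $F(G,v):=0^{T(n,k)-1}1$. This is mp-invariant and computable in time $O(T)$. The required output is $2^{-T}$, so (4) gives $(t+1)\log_2C\ge T-k\ge T/2$ for $n\ge2$.

**(c)** There is a set $Y\subseteq\mathbb N$ for which $n\in Y$ is decidable in space $O(2^n)$ but not in space $o(2^n)$. This is the usual diagonalization. On input $1^n$, simulate the machine whose index is the exponent of $2$ in $n$, within $2^n$ cells and $2^{2^n}$ steps, and give the opposite answer.

Let $F(G,v)$ be $1$ if $|G|\in Y$ and $0$ otherwise. On an edgeless graph with equal features, all nodes perform the same computation. A summed precision of $o(n2^n)$ would thus mean precision $o(2^n)$ at each node. A Turing machine can follow one node in space linear in its precision. It would then decide $Y$ in space $o(2^n)$, a contradiction. ∎

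## Appendix C: Further Results

### Proof of Corollary 12

**(a)** As $G$ is connected, the integer $\gamma$ in the proof of Lemma 10 equals $n/\sum_ip_i$. The nodes find it with $\ell$ broadcasts and use $b_i=\gamma p_i=|V_i|$. Then $H$ and $G$ have the same colors with the same multiplicities, so each node can compute $F(H)=F(G)$.

**(b)** The random strings are distinct with probability at least $1-\binom n2n^{-3}\ge1-\frac1{2n}$. In that case $\ell=n$. Whenever $\ell=n$, all $b_i$ equal $1$ and $A$ is an adjacency matrix of $G$. Then $(H,u)$ is isomorphic to $(G,v)$, and the node deletes the random bits and evaluates $F$. If $\ell<n$, all nodes report failure. The overhead is $O(n(n+k+3\lambda(n)))=O(n^2+nk)$. ∎

### Proof of Theorem 13

Write $\lambda:=\lambda(n)$. Let $K$ be $V(G)$ in part (a) and a component in part (b). We describe a register program that emulates tapes as in Lemma 11. Lemma 14 holds unchanged if expressions may also contain global sums. Local computations between two communications are padded to a common duration.

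**Primitives.** To count neighbors in a set $X$, the nodes of $X$ set a register to $2^{-\lambda}$, and all others set it to $0$. The neighbor sum is $\deg_X(v)2^{-\lambda}<1$. So Lemma 15 yields $\deg_X(v)$ in binary in $O(\lambda)$ steps. In (a), the global sum yields $|X|$ in the same way.

A *poll* computes the OR over $K$ of one bit per node. Given $L$-bit strings at some of the nodes, $O(L)$ polls find the largest string and the nodes holding it, by eliminating candidates bit by bit. This also provides broadcast. We first count polls separately from other steps.

**An equitable partition.** Each node has a *name*, initially $0$, and is either *settled* or *unsettled*. Initially all nodes are unsettled. A node's *type* is its name together with this status. For $i=1,2,\dots$, as long as some node is unsettled, do the following.

1. Let $X$ be the set of unsettled nodes with the largest pair (name, feature).
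2. Find the largest type that is held by a node with a neighbor in $X$ and is smaller than all types recorded so far in this iteration. Record it, and shrink $X$ to those of its nodes that have the most neighbors of this type. Repeat until there is no such type.
3. Give the nodes of $X$ the name $i$ and make them settled.
4. Consider $j=i$ and every $j$ for which the type ($j$, settled) was recorded. Among the settled nodes of name $j$, find the maximum of $\deg_X$. Those below the maximum become unsettled, but keep their name.

After step 2, all nodes of $X$ have the same positive number of neighbors of each recorded type. They have no neighbors of any other type, since $X$ only shrinks and the decreasing scan would not have skipped such a type. They therefore have a common degree $d_i$, and at most $d_i$ types were recorded. So iteration $i$ uses $O(k+(d_i+1)\lambda)$ polls and steps.

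We claim the following after iteration $i$. For each $1\le j\le i$, the settled nodes of name $j$ form a nonempty set, share their feature, and have equal numbers of neighbors of each name.

Just before step 3, these properties hold for $X$, and by induction for all $j<i$. The nodes of $X$ have a single old name. So step 3 changes the counts at a node $v$ only by moving $\deg_X(v)$ from that name to $i$. Step 4 makes $\deg_X$ constant on each set that it considers, and it keeps the set nonempty. On the settled nodes of any other name, $\deg_X$ is $0$. This proves the claim.

The nonempty sets in the claim are disjoint, so the loop ends after $\ell\le n$ iterations. All nodes are then settled, and the names define an equitable partition $V_1,\dots,V_\ell$. The nodes of $V_i$ have degree $d_i$, so $\sum_id_i\le2m$. The total is $O(\Lambda)$ polls and steps.

From now on, the classes $j$ adjacent to $V_i$ can be enumerated as in step 2, together with the numbers $A_{ij}$. This takes $O((d_i+1)\lambda)$ polls and steps.

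**Admissible numbers.** In (a), take $b_i=|V_i|$. The graph $H$ of Lemma 2 then also has the same numbers of non-neighbors in corresponding classes as $G$. The same induction shows that the WL colors agree.

In (b), run the parts "Ratios" and "Admissible numbers" of the proof of Lemma 10 with binary numbers. Classes are selected by bitwise elimination, and the broadcast of row $i$ is replaced by the enumeration above. The numbers $A_{ji}$, $A_{ii}$ and $\max_jA_{ji}$ come from a count for $V_i$ and a maximum. Each of the $O(n)$ stages and trials needs $O(\lambda^2)$ steps of arithmetic. Altogether this takes $O(\Lambda)$ polls and $O(\lambda\Lambda)$ steps.

**Writing the lists.** In one pass over the classes, the nodes of $V_i$ learn the offset $o_i:=\sum_{j<i}b_j$. The node $(i,x)$ of $H$ gets the number $o_i+x$.

Then, for each $i$, all nodes obtain $z_i$, $b_i$, $o_i$ and a table of the triples $(A_{ij},b_j,o_j)$ with $A_{ij}>0$. Reducing $A_{ij}/b_j$ to $a/g$ by Euclid's algorithm takes $O(\lambda A_{ij})$ steps. By (3), for $j\ne i$ the neighbors of $(i,x)$ in $W_j$ have the numbers
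$$o_j+tg+\big((c-x)\bmod g\big),\qquad 0\le c<a,\quad 0\le t<b_j/g.$$
We keep $(-x)\bmod g$ in the table and scan the table once for each $x$. Each list entry then costs $O(1)$ additions and comparisons. The same holds for the entries within $W_i$.

Since $b_i\le|V_i|$, the graph $H$ has at most $m$ edges, and its list encoding is written with $O(\Lambda)$ polls and steps. Running the machine for $F$ on it takes $O(T)$ steps and gives $F(G,v)$.

**Implementing polls.** In (a), a poll is $\sigma$ applied to a global sum and takes $O(1)$ steps. This proves (a).

In (b), we use floods of guessed length, verified by comparison with the neighbors, as in Castronuovo, Dennunzio, and Margara (2026, Section 4). A poll is a flood of $\delta$ rounds, where initially $\delta=\lambda$. After the flood, a node raises an alarm if its answer is $0$ and some neighbor's answer is $1$.

A second program runs on separate registers, alternating instructions with the first. It divides time into periods of $n$ rounds. During each period it floods the alarms raised before that period. At the end of the period, all nodes of $K$ therefore agree on whether there was such an alarm. If there was, they reset their working registers and alarms and restart with $2\delta$. A node starts the machine for $F$ only after a full period without alarm has followed its last poll.

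Up to and including the first incorrect poll, the nodes run in lockstep. In that poll both answers occur, so by connectivity some node raises an alarm. A restart follows within two periods, before any node has started the machine for $F$. The register program remains valid in the meantime, because the counting register only takes the values $0$ and $2^{-\lambda}$, and the signal registers only $0$ and $1$.

A run with guess $\delta\ge\lambda$ thus takes $O(\delta\Lambda)$ steps before it restarts or starts the machine for $F$. No alarm is raised once $\delta\ge D$. Summing over the doubling guesses gives $O((D+\lambda)\Lambda)$ steps, which proves (b). ∎
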